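# LOCAL STRUCTURE OF MINIMIZERS IN NONLINEAR PROGRAMMING: STRAIGHTENING AND THE ANGLES OF CRITICAL CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that a nondegenerate minimizer satisfying a strong second-order condition is approximated by its Bouligand derivative. We determine when it is equal to that derivative in suitable $C^1$ coordinates. For finitely many parameters, under a transversality condition, this happens exactly when the nearby critical cones, measured with the Hessian of the Lagrangian, have only finitely many shapes. We then perturb the objective linearly, on a connected constraint manifold of dimension at least three along which the Hessian can be made positive definite. Such coordinates exist for all polyhedral constraints exactly when the graph of the objective over that manifold is part of a quadric. They can always be made $C^2$ only in the case of quadratic programming.

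Key words: Nonlinear programming, sensitivity analysis, Bouligand derivative, critical cone, normal form.

Mathematics Subject Classification: 90C31, 58K50.

## 1. Introduction

We are concerned with the problem

$$\text{minimize}_x\ f(x,p)\quad\text{subject to}\quad h(x,p)=0,\quad x\in C, \tag{1.1}$$

where $C\subset\mathbb R^n$ is a polyhedral convex set, $p\in\mathbb R^k$ is a parameter, and $f$ and $h$ are $C^2$ functions into $\mathbb R$ and $\mathbb R^m$, defined near $(x_0,0)$. Robinson proved in [11] that near a nondegenerate point the feasible set is diffeomorphic to its tangent cone. In [12] he proved that the minimizer is approximated by its Bouligand derivative (B-derivative), whose graph is the tangent cone to the graph of the minimizer. The first of these results is exact, while the second has an error term. We ask when a change of coordinates can remove that term.

We first recall what we need from those papers. Write $D=h_x(x_0,0)$, and let $T=T_C(x_0)$ be the tangent cone. The feasible point $x_0$ is *nondegenerate* if $D(\operatorname{lin}T)=\mathbb R^m$, where lin denotes the lineality space. One can then choose a complement $L\subset\operatorname{lin}T$ of $\ker D$. For small $y\in\ker D$ and small $p$, let $x(y,p)$ be the zero of $h(\cdot,p)$ in $x_0+y+L$ near $x_0$. This point is feasible exactly when $y\in T$. Put

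$$\phi(y,p)=f(x(y,p),p),\qquad K=\{y\in T\cap\ker D\mid f_x(x_0,0)y=0\},\qquad E=\operatorname{aff}K .$$

The cone $K$ is the *critical cone* (written $T_0\cap K$ in [12]). Unless we say otherwise, $\phi(\cdot,p)$ is restricted to $E$, and its gradients, as well as normal cones and orthogonal complements of faces of $K$, are taken in $E$. Thus $\phi_y(0,0)=0$. Let $H=\phi_{yy}(0,0)$ and $B=-\phi_{yp}(0,0)$. Our basic hypothesis is

> **(H)** $x_0$ is a nondegenerate local minimizer for $p=0$, and $H$ is positive definite on $E$.

Under (H), Theorems 3.3 and 3.5 of [12] say that for small $p$ there is a unique local minimizer $X(p)=x(Y(p),p)$ near $x_0$. Here $Y(p)$ is the unique small solution of

$$-\phi_y(y,p)\in N_K(y). \tag{1.2}$$

The functions $X$ and $Y$ are Lipschitzian and B-differentiable, and $DY(0)(q)$ is the unique solution of $Bq-Hy\in N_K(y)$. In particular, $DX(0)$ is piecewise linear.

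By a *change of coordinates* we mean a local diffeomorphism $(x,p)\mapsto(\beta(x,p),\alpha(p))$ taking $(x_0,0)$ to $(0,0)$. As in [11], the new variables may depend on the parameter. The change *straightens* $X$ if

$$\beta(X(p),p)=DX(0)(\alpha(p))\quad\text{for all small }p. \tag{1.3}$$

For (1.3) to hold, the parameters have to enter with some independence. We use the transversality condition

> **(T)** $\operatorname{im}B+H(\operatorname{lin}K)=E$.

It holds whenever the perturbations include adding arbitrary linear functions to $f$.

The answer to our question involves the critical cones at nearby parameters,

$$K(p)=\{u\in T_C(X(p))\mid h_x(X(p),p)u=0,\ f_x(X(p),p)u=0\}.$$

We give $\operatorname{aff}K(p)$ the inner product $f_{xx}-\langle\lambda,h_{xx}\rangle$, where $\lambda$ is the unique multiplier at $X(p)$. Two cones are *congruent* if a linear isometry of their affine hulls carries one onto the other. A cone is a *wedge* if its lineality space has codimension two in its affine hull. A wedge has an opening angle in $(0,\pi)$.

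Our main result is that, under (H) and (T), $X$ can be straightened by a $C^1$ change if and only if the wedges among the cones $K(p)$, for $p$ near $0$, have only finitely many angles. It follows that straightening is always possible with one or two parameters. With three or more, it can be destroyed by an arbitrarily small cubic perturbation of $C^3$ data, provided that $\operatorname{lin}K$ has codimension at least two in $E$.

Much is known about the pieces of $X$. Its piecewise differentiability goes back to Kojima [5] and was extended in [9] and [10], and the case in which it is $C^1$ is studied in [2]. Generic one-parameter problems are classified in [4], and generic singularities of optimal values are treated in [1]. The closest earlier work is that of Kuntz and Scholtes [6, 7], who compare piecewise differentiable functions with their B-derivatives under changes of variable that are themselves nonsmooth. Under (H) and (T) such a change always exists, as (2.2) below shows, but it absorbs the kinks that we wish to understand. We know of no earlier criterion for smooth changes. The necessity of our condition rests on Whitney's observation [16] that the cross ratio of four sheets meeting along a line is a $C^1$ invariant. The main point here is that, for minimizers, there is no other obstruction.

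In Section 2 we show how the angles can be read from the set where $X$ is not differentiable, and compute them in two examples. Section 3 contains the straightening theorem and its consequences. In Section 4 we characterize the linearly perturbed problems that can be straightened for every $C$. The extension theorem used to construct the coordinates is proved in the Appendix.

## 2. Angles of the critical cones

Throughout this section we assume (H) and (T). The *singular set* $\mathcal N$ consists of the small $p$ at which $X$, or equivalently $Y$, is not Fréchet differentiable. We shall divide the parameter space into cells, identify $\mathcal N$ with the union of the lower-dimensional ones, and relate the way in which they meet to the critical cones. We begin by locating those cones in the reduced problem.

**LEMMA 2.1:** *For small $p$ and $y=Y(p)$, the map $x_y(y,p)$ is an isometry from $T_K(y)\cap\phi_y(y,p)^\perp$, with inner product $\phi_{yy}(y,p)$, onto $K(p)$.*

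PROOF: In this proof regard $\phi$ as a function on $\ker D$. The map $x_y$ is an isomorphism of $\ker D$ onto $\ker h_x$, and the values of $x_y-I$ and of $x_{yy}$ lie in $L$. Since $f_x-h_x^*\lambda$ vanishes on $L$, differentiating $\phi=f-\langle\lambda,h\rangle$ twice gives the assertion about inner products.

With $T'=T\cap\ker D$, the inverse image of $K(p)$ is $T_{T'}(y)\cap\phi_y(y,p)^\perp$. The face $T'\cap\phi_y(y,p)^\perp$ of $T'$ contains $y$. It lies in $K$, because a generator of $T'$ that is not orthogonal to $\phi_y(0,0)$ is not orthogonal to nearby vectors. Hence $T'$ may be replaced by $K$, and the lemma follows.

It is convenient to have $B$ surjective. If it is not, put $S=\operatorname{lin}K$ and replace $\phi$ by $\phi(y-t,p)$, where $t\in S$ is an additional parameter. The minimizer becomes $Y(p)+t$ and the singular set becomes $\mathcal N\times S$. The critical cones and their inner products do not change. The map $B$ becomes $(q,t)\mapsto Bq+Ht$, which is surjective by (T). We call this the *enlarged problem*, keep the same letters for it, and denote the parameter space by $P$.

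Let $Z=\ker B$, with orthogonal projector $\Pi_Z$. For a face $G$ of $K$ put $N(G)=K^\circ\cap G^\perp$; this cone spans $G^\perp$. To each pair of faces $F\subset G$ we attach the *cell*

$$[F,G]=F\times N(G)\times Z,$$

of dimension $\dim P-(\dim G-\dim F)$. The cells form a fan $\Sigma$, which is essentially the normal manifold of [13]. Their union $|\Sigma|$ is $(\operatorname{graph}N_K)\times Z$. One has $[F,G]\subset[F_1,G_1]$ exactly when $F\subset F_1\subset G_1\subset G$, and $[F,G]=[F,F]\cap[G,G]$.

By the implicit-function theorem, the equations

$$\phi_y(y,p)+v=0,\qquad \Pi_Zp=z \tag{2.1}$$

define a $C^1$ function $p=\Phi(s)$ of all small $s=(y,v,z)$. By (1.2), the restriction of $\Phi$ to $|\Sigma|$ has the Lipschitzian inverse $p\mapsto(Y(p),-\phi_y(Y(p),p),\Pi_Zp)$ near $0$. The linear map $\Phi_0=\Phi'(0)$ plays the same role for the quadratic program whose minimizer is $DY(0)$. Thus, if the inverse is taken on $|\Sigma|$,

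$$Y=DY(0)\circ\Phi_0\circ\Phi^{-1}. \tag{2.2}$$

The change of parameter $\Phi_0\circ\Phi^{-1}$ is in general only piecewise differentiable.

Fix $\sigma=[F,G]$ and put $K_\sigma=G+\operatorname{aff}F$. For small $s=(y,v,z)\in\sigma$ write $H_s=\phi_{yy}(y,\Phi(s))$ and $B_s=-\phi_{yp}(y,\Phi(s))$. Define a surjection $b_s:P\to\operatorname{aff}G$ by

$$\langle H_sb_sq,w\rangle=\langle B_sq,w\rangle\quad\text{for all }w\in\operatorname{aff}G.$$

If $s\in\operatorname{ri}\sigma$, Lemma 2.1 identifies the critical cone at $\Phi(s)$ with $(K_\sigma,H_s)$. By [12, Th. 3.5], applied at that parameter, $DY(\Phi(s))$ is $b_s$ followed by the $H_s$-projection onto $K_\sigma$. This is linear exactly when $F=G$. Therefore $\mathcal N$ is the image under $\Phi$ of the cells with $F\ne G$. Their image under $\Phi_0$ is the singular set $\mathcal N_0$ of $DY(0)$.

For $\tau=[F_1,G_1]\supset\sigma$ and small $s\in\sigma$ define $\mathcal R_\tau(s)=\Phi'(s)(\tau+\operatorname{aff}\sigma)$. When $s\in\operatorname{ri}\sigma$, this is the tangent cone to $\Phi(\tau)$ at $\Phi(s)$. Differentiating (2.1), we find that

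$$\mathcal R_\tau(s)=\{q\mid B_sq\in H_s(F_1+\operatorname{aff}F)+N(G_1)+G^\perp\}=b_s^{-1}\big(F_1'+N_s(G_1')\big). \tag{2.3}$$

Here $F_1'=F_1+\operatorname{aff}F$ and $G_1'=G_1+\operatorname{aff}F$ are faces of $K_\sigma$, and $N_s(G_1')\subset\operatorname{aff}G$ is the normal cone to $K_\sigma$ along $G_1'$ for the inner product $H_s$.

Call two inner products *concordant* on a polyhedral cone if there is a linear isometry from the first to the second that carries each face of the cone onto itself.

**LEMMA 2.2:** *Let $s$ and $\tilde s$ be small points of $\sigma$.*

*a. If $H_s$ and $H_{\tilde s}$ are concordant on $K_\sigma$, there is a linear automorphism $A$ of $P$ with $A\mathcal R_\tau(s)=\mathcal R_\tau(\tilde s)$ for every $\tau\supset\sigma$.*

*b. If $K_\sigma$ is a wedge, and some automorphism has this property for the four cells $\tau\supset\sigma$ of dimension $\dim P-1$, then $K_\sigma$ has the same angle for $H_s$ as for $H_{\tilde s}$.*

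PROOF: For (a), let $U$ be the isometry. It carries $F_1'+N_s(G_1')$ onto $F_1'+N_{\tilde s}(G_1')$. Since $Ub_s$ and $b_{\tilde s}$ are both surjective, some automorphism $A$ satisfies $b_{\tilde s}A=Ub_s$. Now use (2.3).

For (b), pass to the plane $\operatorname{aff}G/\operatorname{aff}F$. Let $e_1,e_2$ be the unit vectors along the edges of the wedge, and let $\theta$ be its angle. By (2.3), the four cones are the inverse images of the rays through

$$e_1,\qquad e_2,\qquad (\cos\theta)e_1-e_2,\qquad(\cos\theta)e_2-e_1 .$$

The automorphism induces a linear map of the plane that takes these rays to the corresponding ones for $\tilde s$. If it takes $e_i$ to $t_i\tilde e_i$, with $t_i>0$, then $\cos\tilde\theta=(t_1/t_2)\cos\theta=(t_2/t_1)\cos\theta$. Hence $\tilde\theta=\theta$, which completes the proof.

The next lemma shows that wedges determine everything else. Its proof is the gluing step familiar from Cauchy's rigidity theorem.

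**LEMMA 2.3:** *Let $Q$ be a polyhedral cone with two inner products on $\operatorname{aff}Q$. Suppose that for all faces $F\subset G$ with $\dim G=\dim F+2$, the wedge $G+\operatorname{aff}F$ has the same angle for both. Then they are concordant on $Q$.*

PROOF: After factoring out $\operatorname{lin}Q$ we may suppose $Q$ pointed. The assertion is clear if $\dim Q\le2$, and we proceed by induction.

Each facet $Q_i$ has a face-preserving isometry $U_i$. Extend it to $\operatorname{aff}Q$ by sending the inward unit normal $n_i$ of $Q_i$ for the first inner product to that for the second. Suppose $Q_1$ and $Q_2$ share a face $Q_0$ of codimension two. Then $U_1=U_2$ on $\operatorname{aff}Q_0$, since both maps send the unit vector on each extreme ray of $Q_0$ to the new unit vector on that ray.

Let $e_i$ be the unit vector of $Q_i+\operatorname{aff}Q_0$ orthogonal to $Q_0$, and let $\tilde e_i=U_ie_i$ be its counterpart for the second inner product. We have $e_2=(\cos\theta)e_1+(\sin\theta)n_1$, with the same $\theta$ for both inner products. Thus $U_1e_2=\tilde e_2$, and similarly $U_2e_1=\tilde e_1$, so $U_1=U_2$. Any two facets are joined by a chain of adjacent ones. Hence all the $U_i$ coincide, and this is the required isometry.

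**PROPOSITION 2.4:** *The following are equivalent:*

*a. For $p$ in some neighborhood of $0$, the wedges among the $K(p)$ have finitely many angles.*

*b. For $p$ in some neighborhood of $0$, the $K(p)$ fall into finitely many congruence classes.*

*c. For each cell $\sigma$ and each small $s\in\sigma$, $H_s$ and $H$ are concordant on $K_\sigma$.*

PROOF: Clearly (c) implies (b), and (b) implies (a). Assume (a). If $K_\tau$ is a wedge, its angle for $H_s$ is continuous in $s\in\tau$ and takes finitely many values on the intersection of $\operatorname{ri}\tau$ with a small ball. That intersection is convex, so the angle is constant for small $s\in\tau$ and equals its value for $H$. The wedges to which Lemma 2.3 refers, for $Q=K_\sigma$, are cones $K_\tau$ with $\tau\supset\sigma$. That lemma therefore gives (c).

**Example I: Inequality and equality constraints.** After slack variables are introduced, (H) amounts to linear independence of the active gradients together with the strong second-order sufficient condition [12]. The cone $K(p)$ is a wedge when exactly two active inequalities have zero multipliers. Let $a_1,a_2$ be their gradients, and let the columns of $R$ be a basis for the common null space of the gradients of the other active constraints, equalities included. If $\mathcal L$ is the Lagrangian and $W=R(R^T\mathcal L''R)^{-1}R^T$, then

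$$\cos\theta=-\frac{a_1^TWa_2}{(a_1^TWa_1)^{1/2}(a_2^TWa_2)^{1/2}} .$$

For instance, minimize $\frac12\|x\|^2+x_1x_2x_3-\langle p,x\rangle$ near the origin, subject to $x_1,x_2\ge0$. At $p=(0,0,p_3)$ one finds $\cos\theta=p_3$, so the conditions of Proposition 2.4 fail.

**Example II: Projection onto an intersection of balls.** Minimize $\frac12\|z-p\|^2$ subject to $\|z-c_i\|^2\le r_i^2$, near a solution at which the active gradients are independent. The Hessian of the Lagrangian is a positive multiple of the identity. Wherever constraints $i$ and $j$ are both active,

$$2\langle z-c_i,z-c_j\rangle=r_i^2+r_j^2-\|c_i-c_j\|^2 .$$

The Gram matrix of the active gradients thus depends only on the active set, and the conditions of Proposition 2.4 hold.

## 3. Straightening a minimizer

We now show that the conditions of Proposition 2.4 are exactly what is needed for (1.3). We write $C^{r,\gamma}$ for functions whose $r$-th derivatives are Hölder continuous with exponent $\gamma\in(0,1]$, and we let $C^{r,0}$ mean $C^r$. Two B-derivatives have the same *linear type* if a linear change of coordinates $(x,q)\mapsto(A_1x+A_2q,\,A_3q)$ carries the graph of one onto that of the other.

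**THEOREM 3.1:** *Assume (H) and (T). The following are equivalent:*

*a. $X$ can be straightened by a $C^1$ change of coordinates.*

*b. Some $C^1$ diffeomorphism fixing $0$ carries $\mathcal N$, near $0$, onto a cone.*

*c. For $p$ near $0$, the B-derivatives $DX(p)$ have finitely many linear types.*

*d. For $p$ near $0$, the wedges among the $K(p)$ have finitely many angles.*

*e. For $p$ near $0$, the $K(p)$ fall into finitely many congruence classes.*

*If these hold and $f,h$ are $C^{2,\gamma}$, with $0\le\gamma\le1$, then the change can be taken to be $C^{1,\gamma}$, with the identity as its derivative at $(x_0,0)$.*

PROOF: If (1.3) holds, $\alpha$ carries $\mathcal N$ onto the singular set of $DX(0)$, which is a cone. Also, the derivative of the change carries the graph of $DX(p)$ onto a tangent cone to the graph of $DX(0)$, and a piecewise linear function has only finitely many of these. Thus (a) implies (b) and (c). Proposition 2.4 shows that (d) and (e) are equivalent. For the remaining implications we work with $Y$, enlarging the problem if necessary. This only multiplies the singular sets of $X$ and of its B-derivatives by $S$.

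*(b) implies (d).* Let $\alpha$ be the diffeomorphism. The tangent cone to $\mathcal N$ at $0$ is $\mathcal N_0$, and a closed cone is its own tangent cone. Hence $\alpha(\mathcal N)$ coincides near $0$ with $\alpha'(0)\mathcal N_0$, and we may normalize $\alpha$ so that $\alpha'(0)=I$.

The map $\Theta=\Phi_0^{-1}\circ\alpha\circ\Phi$ is then a local homeomorphism of $|\Sigma|$ with $\Theta(s)=s+o(\|s\|)$. It preserves the union of the disjoint, relatively open cones $\operatorname{ri}[F,F]$. The part of one such cone in a small ball is connected, so it is mapped into a single one. This must be the same cone, because $t^{-1}\Theta(ts)\to s$ as $t\downarrow0$. The same argument applies to $\Theta^{-1}$. Taking closures and intersections, we see that near $0$ the map $\Theta$ preserves every cell and its relative interior.

Thus $\alpha(\Phi(\tau))$ and $\Phi_0(\tau)$ coincide near $0$. Taking tangent cones at the image of a small $s\in\operatorname{ri}\sigma$, we obtain

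$$\alpha'(\Phi(s))\,\mathcal R_\tau(s)=\mathcal R_\tau(0)\quad\text{for all }\tau\supset\sigma .$$

By Lemma 2.2(b), each wedge $K_\sigma$ has the same angle for $H_s$ as for $H$. This proves (d).

*(c) implies (d).* Suppose $K_\sigma$ is a wedge and $s\in\operatorname{ri}\sigma$. The singular set of $DY(\Phi(s))$ consists of the four half-hyperplanes of Lemma 2.2(b). A linear equivalence with a fixed B-derivative of the same kind matches these with four fixed half-hyperplanes in one of $4!$ ways. If two points of $\operatorname{ri}\sigma$ give the same matching, that lemma shows that they give the same angle. So each cell and each linear type account for finitely many angles.

*(d) implies (a).* We first construct $\alpha$. Apply Theorem A.1, in the standard case (A.2), to $\Sigma$ and $\Phi$, with $a=0$ and $V_\tau=\Phi_0(\operatorname{aff}\tau)$. Thus

$$\mathcal A_\sigma(s)=\{A\mid A\,\Phi'(s)(\operatorname{aff}\tau)\subset\Phi_0(\operatorname{aff}\tau)\text{ for all }\tau\supset\sigma\}.$$

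By Proposition 2.4(c) and Lemma 2.2(a), there is an automorphism $A_s$ carrying each $\Phi'(s)(\operatorname{aff}\tau)$ onto $\Phi_0(\operatorname{aff}\tau)$. Therefore $\mathcal A_\sigma(s)=\mathcal A_\sigma(0)A_s$, and its dimension does not depend on $s$. Also $I\in\mathcal A_\sigma(0)$.

We obtain a $C^{1,\gamma}$ map $\alpha$ with $\alpha(0)=0$ and $\alpha'(0)=I$, such that $\alpha(\Phi(s))=\Phi_0\Theta(s)$ with $\Theta(s)\in\operatorname{aff}\tau$ for small $s\in\tau$. Since $\Phi_0$ is injective on each $\operatorname{aff}\tau$, this defines a cellwise $C^{1,\gamma}$ map $\Theta$ whose derivatives at $0$ are the identity. By Lemma A.2, $\Theta$ maps the small points of each cell into that cell. If $u$ denotes the first component of $\Theta$, it follows that

$$DY(0)\big(\alpha(\Phi(s))\big)=u(s)\quad\text{for small }s\in|\Sigma|. \tag{3.1}$$

Next we extend $u$ to the whole of $E\times E\times Z$. Apply the standard case of Theorem A.1 again, with the identity in place of $\Phi$, with $a=u$, and with $V_\tau=\{0\}$. Now $\mathcal A_\sigma(s)$ consists of the linear maps that agree with $u'_\tau(s)$ on $\operatorname{aff}\tau$ for every $\tau\supset\sigma$. The subspace parallel to this set does not depend on $s$, so we need only show that it is nonempty. For $\sigma=[F,G]$ take

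$$A(\dot y,\dot v,\dot z)=u'_{[G,G]}(s)(\Pi_1\dot y,0,\dot z)+u'_{[F,F]}(s)(0,\Pi_2\dot v,0),$$

where $\Pi_1$ and $\Pi_2$ are the orthogonal projectors onto $\operatorname{aff}G$ and $F^\perp$. Let $(\dot y,\dot v,\dot z)\in\operatorname{aff}\tau$, where $\tau=[F_1,G_1]\supset\sigma$. Then $(\dot y,0,\dot z)$ is parallel to $[F_1,G]$, which is a common face of $\tau$ and $[G,G]$ containing $s$. Likewise $(0,\dot v,0)$ is parallel to $[F,G_1]$, a common face of $\tau$ and $[F,F]$ containing $s$. Hence $A=u'_\tau(s)$ on $\operatorname{aff}\tau$.

We obtain a $C^{1,\gamma}$ extension $\bar u$ of $u$, and we may require that $\bar u'(0)(\dot y,\dot v,\dot z)=\dot y$. Define

$$\beta(y,p)=\bar u\big(y,-\phi_y(y,p),\Pi_Zp\big).$$

The pair $(\beta,\alpha)$ has the identity as its derivative at the origin, and by (3.1) it straightens $Y$.

It remains to return to $X$. If the problem was enlarged, write $\alpha=(\alpha_1,\alpha_2)$ and set $t=0$. This gives

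$$\beta(Y(p),p,0)-\alpha_2(p,0)=DY(0)(\alpha_1(p,0))$$

for the original $Y$, again by a change with identity derivative. Finally, let $\Xi(y,\eta,p)=(x(y,p)+\eta,p)$, where $\eta$ ranges over a complement of $E$ in $\mathbb R^n$. This $C^{2,\gamma}$ diffeomorphism carries the graph of $(Y,0)$ onto that of $X$, and $\Xi'(0)$ does the same for their B-derivatives. Apply $\Xi^{-1}$, then the change just found (leaving $\eta$ fixed), and then $\Xi'(0)$. The result straightens $X$, and the proof is complete.

Condition (b) shows that nothing would be gained by asking only that $X$ become piecewise affine, since such a function has a conical singular set near each point. In Example I, therefore, no $C^1$ coordinates make the minimizer piecewise affine. In Example II the minimizer, with its slack variables, can be straightened by a $C^{1,1}$ change.

Condition (T) cannot simply be dropped. The minimizer of $\frac12x^2-p_1p_2x$ on $x\ge0$ is $\max\{0,p_1p_2\}$. There are no wedges and the B-derivative at $0$ is zero, yet the minimizer is not $C^1$.

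**COROLLARY 3.2:** *Assume (H) and (T), and let $\delta=\dim K-\dim\operatorname{lin}K$.*

*a. If $\delta\le1$ or $k\le2$, then $X$ can be straightened by a $C^1$ change.*

*b. If $\delta\ge2$, $k\ge3$, and $f,h$ are $C^3$, then there is a cubic form $c$ with the following property. The objectives $f+\varepsilon c(x-x_0,p)$ all give the same $DX(0)$, but the minimizer can be straightened for at most one value of $\varepsilon$.*

PROOF: If $\delta\le1$ there are no wedges. Since (T) implies $\delta\le k$, the only other case in (a) is $\delta=k=2$. In the enlarged problem we then have $Z=\{0\}$, the only cell giving a wedge is $S\times\{0\}\times\{0\}$, and $\Phi$ maps it into $\{0\}\times S$. So $p=0$ is the only parameter giving a wedge, and Theorem 3.1 applies.

For (b), choose a cell $\sigma$ of the enlarged problem with $K_\sigma$ a wedge. Its dimension $k+\dim S-2$ exceeds $\dim S$, so some $s\in\sigma$ has $\Phi_0s=(q,t)$ with $q\ne0$. Choose a symmetric form $\Lambda$ on $\mathbb R^n$ such that the angle of $K_\sigma$ for $H+r\Lambda$ has nonzero derivative at $r=0$. Put $c(x,p)=\frac12\langle q,p\rangle\Lambda(x,x)$.

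Adding $\varepsilon c$ leaves (H), (T), $\Phi_0$ and $DX(0)$ unchanged. It adds $\varepsilon\|q\|^2\Lambda$ to the derivative of $H_{rs}$ at $r=0$. The derivative of the angle along this ray is therefore a nonconstant affine function of $\varepsilon$. By Theorem 3.1 and Proposition 2.4(c) it must vanish if straightening is possible, and this proves (b).

For linear perturbations of a linearly constrained problem, one can do without the dependence of $\beta$ on $p$.

**THEOREM 3.3:** *Consider the minimization of $f(x)-\langle p,x\rangle$ on $C$, where $f$ is $C^{2,\gamma}$ and $p\in\mathbb R^n$. If (H) and condition (d) of Theorem 3.1 hold, there are local $C^{1,\gamma}$ diffeomorphisms $\alpha$ and $\beta$ of $\mathbb R^n$ with $\beta\circ X=DX(0)\circ\alpha$ near $0$.*

PROOF: Here $X=x_0+Y$, $B$ is the orthogonal projector onto $E$, and $\Phi(y,v,z)=\phi_y(y,0)+v+z$. The form $H_s=H_y$ depends only on $y$.

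First apply Theorem A.1 to the fan of faces of $K$, with the identity in place of $\Phi$, $a=0$, and $V_F=\operatorname{aff}F$. For $y\in F$ let $\mathcal A_F(y)$ consist of the linear maps $A$ of $E$ such that

$$A(\operatorname{aff}G)\subset\operatorname{aff}G,\qquad A(H_y^{-1}G^\perp)\subset H^{-1}G^\perp\qquad\text{for all faces }G\supset F. \tag{3.2}$$

Proposition 2.4(c), for the cell $[F,K]$, gives a face-preserving isometry $U_y$ from $H_y$ to $H$ on $K+\operatorname{aff}F$. Then $\mathcal A_F(y)=\mathcal A_F(0)U_y$, which gives hypothesis (i). Hypothesis (ii) is clear. For (iii), note that the $H_y$-orthogonal projector onto $\operatorname{aff}F$, followed by any linear map of $\operatorname{aff}F$ into itself, satisfies (3.2). We obtain a map $\beta$ of $E$ with $\beta(0)=0$ and $\beta'(0)=I$, such that $\beta(y)\in\operatorname{aff}F$ and $\beta'(y)$ satisfies (3.2) for small $y\in F$.

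Now apply the standard case of Theorem A.1 to $\Sigma$ and $\Phi$, with

$$a(y,v,z)=H\beta(y)+v+z,\qquad V_{[F,G]}=G^\perp .$$

Let $A_s$ equal $H\beta'(y)H_y^{-1}$ on $E$ and the identity on $Z$. For $s\in\sigma\subset\tau=[F_1,G_1]$, (3.2) shows that $A_s$ preserves $G_1^\perp$ and carries $\Phi'(s)(\operatorname{aff}\tau)$ onto $\Phi_0(\operatorname{aff}\tau)$. Moreover,

$$[A_s\Phi'(s)-a'(s)](\dot y,\dot v,\dot z)=(A_s-I)\dot v,$$

and this lies in $G_1^\perp$ when $\dot v$ does. Thus $A_s\in\mathcal A_\sigma(s)$. The subspace parallel to $\mathcal A_\sigma(s)$ is obtained from that at $0$ by composition with $A_s$, so its dimension is constant.

We obtain $\alpha$ with $\alpha(0)=0$, $\alpha'(0)=I$, and $\alpha(\Phi(s))=\Phi_0(\beta(y),\nu(s),z)$, where $\nu(s)\in G^\perp$ on $[F,G]$. Lemma A.2 applies to $s\mapsto(\beta(y),\nu(s),z)$ and gives $DY(0)(\alpha(p))=\beta(Y(p))$. Extending $\beta$ by the identity on $Z$ and translating $x_0$ to the origin completes the proof.

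## 4. Problems that can be straightened for every polyhedron

In this section $f$ and $h$ are fixed $C^2$ functions of $x$ alone, with $m=0$ allowed. We consider

$$\text{minimize}_x\ f(x)-\langle p,x\rangle\quad\text{subject to}\quad h(x)=0,\quad x\in C. \tag{4.1}$$

A triple $(C,x_0,p_0)$ is *admissible* if (H) holds with $p_0$ as the base parameter; (T) is then automatic. We ask for which $f$ and $h$ every admissible triple gives a minimizer that can be straightened. Convex quadratic programs have this property, but they turn out not to be the only ones.

By a *quadric* we mean the zero set of a nonzero polynomial of degree at most two. The last step in the following lemma is the classical theorem of Maschke, Pick and Berwald (see [8]), for which we include a short argument.

**LEMMA 4.1:** *Let $\psi$ be $C^2$ on an open ball $U\subset\mathbb R^d$, $d\ge3$, with $\psi''$ positive definite. Regard $W=(\psi'')^{-1}$ as an inner product on linear functionals. Suppose that, for all $y,\tilde y\in U$, $W(y)$ and $W(\tilde y)$ are proportional on the functionals that annihilate $y-\tilde y$. Then $\psi$ is analytic, its graph lies in a quadric, and for some field of functionals $\omega$,*

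$$\psi_{ijl}=\omega_i\psi_{jl}+\omega_j\psi_{il}+\omega_l\psi_{ij}. \tag{4.2}$$

*Further, any $C^2$ function whose Hessian is at each point a multiple of $\psi''$ is a constant multiple of $\psi$ plus an affine function.*

PROOF: Given $\bar y\in U$, choose $y_1,\dots,y_d\in U$ with the vectors $y_l-\bar y$ independent. For $y$ near $\bar y$, let $a_1(y),\dots,a_d(y)$ be the basis dual to the $y_l-y$. For any $i,j$ there is an index $l\ne i,j$, and $W(y)$ is proportional to $W(y_l)$ on the span of $a_i$ and $a_j$. Hence the ratios $W(y)(a_i,a_j)/W(y)(a_i,a_i)$ and $W(y)(a_j,a_j)/W(y)(a_i,a_i)$ are $C^\infty$. So locally $\psi''=\kappa g$, with $g$ smooth and positive definite and $\kappa$ continuous.

Whenever $\kappa g$ is a Hessian, we have $\partial_l(\kappa g_{ij})=\partial_i(\kappa g_{lj})$ as distributions. Multiplying by the inverse matrix $g^{ij}$ and summing over $i,j$ gives

$$(d-1)\,\partial_l\kappa=\kappa\sum_{i,j}g^{ij}(\partial_ig_{lj}-\partial_lg_{ij}).$$

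Thus $\kappa$, and hence $\psi$, is $C^\infty$. If $g$ is itself a Hessian the right side vanishes, and taking $g=\psi''$ proves the last assertion of the lemma.

Let $u,v,w$ be mutually orthogonal for $\psi''(y)$. The functionals $\psi''(y)v$ and $\psi''(y)w$ annihilate $u$, so they remain orthogonal for $W(y+tu)$. Differentiating at $t=0$ gives $\psi'''(y)(u,v,w)=0$.

Put $\omega=(\log\det\psi'')'/(d+2)$, and let $c$ be the difference between the two sides of (4.2) at $y$. This symmetric trilinear form has zero trace with respect to $\psi''(y)$, and it vanishes on orthogonal triples. Therefore $c(u,\cdot,\cdot)$ is a multiple of the inner product on $u^\perp$, and for orthonormal $u,v$ we have

$$c(u,u,u)=-(d-1)\,c(u,v,v).$$

Along a great circle $u_t$ of the unit sphere, the function $\pi(t)=c(u_t,u_t,u_t)$ consequently satisfies $\pi''=-\big(3+6/(d-1)\big)\pi$. But $\pi$ is a trigonometric polynomial with frequencies $1$ and $3$ only, and $3<3+6/(d-1)\le6$. Hence $c=0$, which is (4.2).

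With $\rho=(\det\psi'')^{-1/(d+2)}$, equation (4.2) becomes

$$\rho\psi_{ijl}+\rho_i\psi_{jl}+\rho_j\psi_{il}+\rho_l\psi_{ij}=0. \tag{4.3}$$

Differentiate with respect to $y_r$, and subtract the same equation with $l$ and $r$ interchanged. The result is

$$\rho_{ir}\psi_{jl}+\rho_{jr}\psi_{il}=\rho_{il}\psi_{jr}+\rho_{jl}\psi_{ir}.$$

Multiplying by $W^{jl}$ and summing shows that $\rho''$ is at each point a multiple of $\psi''$. So $\rho=\kappa_0\psi+\ell$, with $\kappa_0$ constant and $\ell$ affine. Now (4.3) says that the third derivatives of $\frac12\kappa_0\psi^2+\ell\psi$ vanish, so this function is a polynomial of degree at most two. Since $\rho\ne0$, the resulting equation for the graph is nontrivial, and it defines $\psi$ analytically. This proves the lemma.

**THEOREM 4.2:** *Suppose that $M=h^{-1}(0)$ is connected, that $h'$ is surjective on $M$, and that $d=n-m\ge3$. Suppose also that for each $x\in M$, some $f''(x)-\langle\lambda,h''(x)\rangle$ is positive definite on $\ker h'(x)$. Let $\Gamma=\{(x,f(x))\mid x\in M\}$.*

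*a. The minimizer of (4.1) can be straightened by a $C^1$ change for every admissible triple if and only if $\Gamma$ lies in a quadric of some $(d+1)$-dimensional affine set. The changes can then be taken to be $C^{1,1}$.*

*b. It can be straightened by a $C^2$ change for every admissible triple if and only if $M$ is an open subset of an affine set and $f$ is quadratic on $M$.*

PROOF of (a) (if): Embed the affine set in a vector space $\mathbb V$ of dimension $d+2$, as a hyperplane missing the origin. The quadric then has an equation $[\xi,\xi]=0$, with $[\cdot,\cdot]$ a nonzero symmetric form. Parametrize $\Gamma$ locally by $\xi(y)$, and let $\mathbb V_\xi$ be the hyperplane spanned by $\xi$ and its first derivatives $\xi_i$. We have

$$[\xi,\xi_i]=0,\qquad[\xi_i,\xi_j]=-[\xi,\xi_{ij}].$$

The definiteness hypothesis gives, at each point, a linear functional $\ell$ that vanishes on $\mathbb V_\xi$ and makes the matrix $\ell(\xi_{ij})$ positive definite. In particular $\Gamma$ spans $\mathbb V$, so $[\xi,\cdot]\ne0$ at some point of $\Gamma$. At any such point $[\xi,\cdot]$ is a nonzero multiple of $\ell$, so $[\xi_i,\xi_j]$ is definite. The kernel of the form lies in $\mathbb V_\xi$, hence in $\mathbb R\xi$, and hence is zero. The form is thus nonsingular, and the argument applies at every point. After a change of sign, it is positive definite on each tangent space $\mathbb V_\xi/\mathbb R\xi$.

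At a minimizer, the Hessian of the Lagrangian on the tangent space also has the form $\ell(\xi_{ij})$, with $\ell$ vanishing on $\mathbb V_\xi$. It is therefore a multiple of $[\xi_i,\xi_j]$, and a positive one unless $K(p)=\{0\}$.

Write the inequalities defining $C$ as $[n_i,\xi]\le0$, with fixed $n_i\in\mathbb V$. For an active inequality we have $n_i\in\mathbb V_\xi$. The cone $K(p)$ is defined in $\mathbb V_\xi/\mathbb R\xi$ by the active inequalities $[n_i,u]\le0$, some of them holding as equations. Its congruence class is determined by these two index sets and the constants $[n_i,n_j]$. So there are finitely many classes. Finally, $\Gamma$ is analytic, so locally $f$ and $h$ can be replaced by analytic functions without changing the problem. Theorem 3.1 now applies with $\gamma=1$.

(only if): Near any point of $M$, choose affine coordinates $x=(y,\eta)$ in which $M$ is a graph $\eta=\chi(y)$ over a ball $U$. Write $p=(w,\mu)$ correspondingly. On $M$ the objective is $\psi_\mu(y)-\langle w,y\rangle$, up to a constant, where

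$$\psi_\mu(y)=f(y,\chi(y))-\langle\mu,\chi(y)\rangle .$$

After shrinking $U$, the hypothesis gives an open ball $O$ such that $\psi_\mu''$ is positive definite on $U$ for all $\mu\in O$. Let $W_\mu=(\psi_\mu'')^{-1}$.

Take $\bar y\in U$ and independent functionals $a_1,a_2$, and define $C$ by $a_i(y-\bar y)\le0$ for $i=1,2$. If $y\in U$ satisfies both constraints as equations and $\mu\in O$, then $x_0=(y,\chi(y))$ and $p_0=(\psi_\mu'(y),\mu)$ give an admissible triple. Its critical cone is a wedge, whose angle is the supplement of the angle between $a_1$ and $a_2$ for $W_\mu(y)$. By Theorem 3.1, this continuous function of $(y,\mu)$ is locally constant, and hence constant on its convex domain.

It follows that $W_\mu(y)$ and $W_{\tilde\mu}(\tilde y)$ give the same angles, and so are proportional, on the functionals annihilating $y-\tilde y$. Lemma 4.1 therefore applies to each $\psi_\mu$. Taking $\tilde y=y$ and varying $\mu$, we also see that the Hessian of each component of $\chi$ is at each point a multiple of $\psi_\mu''$. By the lemma, those components, and with them $f(y,\chi(y))$, are affine functions of $(y,\psi_\mu(y))$.

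Thus $\Gamma$ is locally the image of the graph of $\psi_\mu$ under an injective affine map. So $\Gamma$ is analytic and lies locally in a quadric of a $(d+1)$-dimensional affine set. Since it is connected, the same equations hold on all of $\Gamma$.

PROOF of (b): For a quadratic program, $X(p)=x_0+DX(p_0)(p-p_0)$ near $p_0$, which proves the "if" part. For the converse we keep the notation just used and fix $\mu\in O$. Given a point of $U$, choose the $y$-coordinates so that it is the origin and $\psi=\psi_\mu$ has $\psi''(0)=I$. Translate $w$ so that $\psi'(0)=0$. Let $C=\{y_1\ge0,\ y_2\ge0\}$ and $p_0=(0,\mu)$.

This wedge is right-angled, so $\mathcal N_0$ is the union of two hyperplanes. Normalize a $C^2$ straightening as in the proof of Theorem 3.1, and hold $\mu$ fixed. We obtain $C^2$ functions $\zeta_1(w),\zeta_2(w)$ with $\zeta_i(0)=0$ and $\zeta_i'(0)=e_i$, whose product vanishes on the singular set.

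Consider the curve given by $w(t)=te_1$ for $t\le0$ and $w(t)=\psi'(te_1)$ for $t\ge0$. Along it the constraint $y_2\ge0$ is active with zero multiplier, so the curve lies in the singular set. Since $\zeta_1(w(t))=t+o(t)$, we must have $\zeta_2(w(t))=0$ for small $t$. The second derivatives of this identity from the left and from the right give

$$\partial_{11}\zeta_2(0)=0,\qquad\partial_{11}\zeta_2(0)+\psi_{112}(0)=0 .$$

By (4.2), $\omega_2(0)=\psi_{112}(0)=0$. The point and the unit vector $e_2$ were arbitrary, so $\omega=0$. Hence every $\psi_\mu$ is quadratic, and therefore so is $\chi$.

This conclusion holds in every affine coordinate system in which $M$ is a graph. Choose one with $\chi(0)=0$ and $\chi'(0)=0$, and suppose $\partial_i\chi_j$ is not identically zero. Replace the coordinate $y_i$ by $y_i+\eta_j$. In the new system, $\eta_j$ has on $M$ the nonzero cubic term $-\chi_j\,\partial_i\chi_j$, which is a contradiction. Thus $\chi=0$, and connectedness completes the proof.

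Part (a) covers the minimization of linear functions on an ellipsoid in $\mathbb R^n$, $n\ge4$. It also covers the objective $(x^TQx)^{1/2}-\langle p,x\rangle$ on $\sum x_i=1$, with $Q$ positive definite and $n\ge4$, which arises in portfolio selection. It excludes $\sum x_i\log x_i$ on the positive orthant of $\mathbb R^n$, $n\ge3$.

Part (b) shows that the class $C^{1,1}$ in Theorem 3.1 cannot be improved to $C^2$, even for analytic data. We have not found a criterion for $C^2$ straightening of an individual problem.

## APPENDIX: SMOOTH MAPS WITH CONDITIONS PRESCRIBED ON A FAN

Here we prove the two results used in Section 3. A *fan* $\Sigma$ is a finite family of polyhedral convex cones, called cells, that contains the faces of its members and in which any two members meet in a common face. All cells are understood to be cut off by a small closed ball about the origin. A function $a$ on $|\Sigma|$ is *cellwise* $C^{1,\gamma}$ if its restriction to each cell $\sigma$ extends to a $C^{1,\gamma}$ function on $\operatorname{aff}\sigma$. We write $a'_\sigma$ for the derivative of that restriction.

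We use two published facts. The first is Hoffman's bound [3]: for polyhedral cones $\sigma$ and $\tau$ there is a constant $\kappa$ with

$$\operatorname{dist}(s,\sigma\cap\tau)\le\kappa\operatorname{dist}(s,\tau)\quad\text{for all }s\in\sigma .$$

The second is Whitney's extension theorem [15], [14, Ch. VI]. Suppose that on a compact set the functions $c$ and $J$ satisfy

$$\|J(q)-J(p)\|\le\varpi(\|q-p\|),\qquad\|c(q)-c(p)-J(p)(q-p)\|\le\|q-p\|\,\varpi(\|q-p\|), \tag{A.1}$$

where $\varpi(t)\to0$ as $t\downarrow0$. Then they are the restrictions of a $C^1$ function and its derivative. If $\varpi$ is a multiple of $t^\gamma$, $0<\gamma\le1$, that function can be taken to be $C^{1,\gamma}$.

Now let $\Phi$ be a $C^{1,\gamma}$ map, defined near the ball, whose restriction to $|\Sigma|$ has a Lipschitzian inverse. Then $\Phi'(s)$ is injective on $\operatorname{aff}\sigma$ for $s\in\sigma$. Let $a$ be cellwise $C^{1,\gamma}$, and suppose $\Phi(0)=0$ and $a(0)=0$. Let $V_\sigma$ be subspaces of the range space of $a$, with $V_\sigma\subset V_\tau$ whenever $\sigma\subset\tau$.

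**THEOREM A.1:** *For each $s\in\sigma$ let $\mathcal A_\sigma(s)$ be an affine set of linear maps, defined by linear equations whose coefficients and right-hand sides are $C^{0,\gamma}$ in $s$. Suppose that:*

*(i) its dimension does not depend on $s\in\sigma$;*

*(ii) $\mathcal A_\sigma(s)\subset\mathcal A_\tau(s)$ when $\sigma\subset\tau$;*

*(iii) as $A$ ranges over $\mathcal A_\sigma(s)$, the restriction of $A\Phi'(s)-a'_\sigma(s)$ to $\operatorname{aff}\sigma$ ranges over exactly the linear maps from $\operatorname{aff}\sigma$ to $V_\sigma$.*

*If $A_0$ belongs to every $\mathcal A_\sigma(0)$, there is a $C^{1,\gamma}$ map $\alpha$ with $\alpha(0)=0$ and $\alpha'(0)=A_0$ such that*

$$\alpha(\Phi(s))-a(s)\in V_\sigma\quad\text{and}\quad\alpha'(\Phi(s))\in\mathcal A_\sigma(s)\qquad\text{whenever }s\in\sigma .$$

The *standard case* is

$$\mathcal A_\sigma(s)=\{A\mid[A\Phi'(s)-a'_\tau(s)](\operatorname{aff}\tau)\subset V_\tau\text{ for all }\tau\supset\sigma\}. \tag{A.2}$$

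In this case (ii) is automatic. So is (iii) if the set is nonempty, since any linear map into $V_\sigma$ may be added to $A$.

PROOF: Say that $\alpha$ is *correct* at $s$ if the two conclusions hold for the smallest cell containing $s$. They then hold for all cells containing $s$. We begin with $\alpha=A_0$, which is correct at $0$, and treat the cells in order of increasing dimension. Suppose $\alpha$ is correct on the union $\Delta$ of $\{0\}$ and the cells already treated, and let $\sigma$ be the next cell.

On $\sigma$ put $e=\alpha\circ\Phi-a$ and $c=\Pi e-e$, where $\Pi$ is the orthogonal projector onto $V_\sigma$. Let $A(s)$ be the point nearest to $\alpha'(\Phi(s))$ in the set

$$\{A\in\mathcal A_\sigma(s)\mid A\Phi'(s)-a'_\sigma(s)=\Pi e'(s)\text{ on }\operatorname{aff}\sigma\}.$$

By (i) and (iii), this set is defined by a consistent linear system of constant rank. The pseudoinverse is smooth on matrices of a fixed rank, so $A(s)$ is $C^{0,\gamma}$. Put $J(s)=A(s)-\alpha'(\Phi(s))$. Then

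$$J(s)\Phi'(s)=c'(s)\quad\text{on }\operatorname{aff}\sigma. \tag{A.3}$$

At a point of $\sigma\cap\Delta$ the map $\alpha$ is already correct. There $e(s)\in V_\sigma$ and, by (iii), $e'(s)$ has its range in $V_\sigma$. Hence $c$ and $J$ vanish on $\sigma\cap\Delta$, and we extend them by zero to $\Delta$.

We claim that $c$ and $J$, transferred by $\Phi$ to $\Phi(\Delta\cup\sigma)$, satisfy (A.1). Since $\Phi$ is bi-Lipschitzian on $|\Sigma|$, distances may be measured before applying it. For two points of $\Delta$ there is nothing to prove. For two points of the convex set $\sigma$, the claim follows from (A.3) and Taylor's theorem for $c$ and $\Phi$.

Finally, let $s\in\sigma$ and $t\in\tau$, where $\tau$ is $\{0\}$ or a cell already treated. The point $r$ of the cone $\sigma\cap\tau$ nearest to $s$ lies in the ball, and $\|r-s\|\le\kappa\|t-s\|$ by Hoffman's bound. As $c(r)=0$ and $J(r)=0$, the previous case gives

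$$\|J(s)\|\le\varpi_1(\|t-s\|),\qquad\|c(s)\|\le\|t-s\|\,\varpi_1(\|t-s\|),$$

with a modulus $\varpi_1$ of the required kind. This yields (A.1) for the two points in either order.

Add a Whitney extension of $(c,J)$ to $\alpha$. The values and derivatives of $\alpha$ on $\Phi(\Delta)$ do not change. On $\sigma$, the new value of $\alpha\circ\Phi-a$ is $\Pi e$ and the new derivative is $A(s)$. Since $\sigma\setminus\Delta\subset\operatorname{ri}\sigma$, the new map is correct on $\Delta\cup\sigma$. This completes the induction.

**LEMMA A.2:** *Let $\Theta$ be cellwise $C^1$, with $\Theta(0)=0$. Suppose that for each cell $\tau$ one has $\Theta(\tau)\subset\operatorname{aff}\tau$, and that $\Theta'_\tau(0)$ is the identity. Then $\Theta(s)\in\tau$ for all small $s\in\tau$.*

PROOF: The cell $\tau$ is defined in $\operatorname{aff}\tau$ by inequalities $\ell\ge0$, one for each facet $\sigma$. For $s\in\tau$, let $r$ be the nearest point of $\sigma$. Hoffman's bound gives $\|s-r\|\le\kappa\ell(s)$ for some constant $\kappa$, and we have $\ell(\Theta(r))=\ell(r)=0$. The derivative of $\Theta-I$ on $\tau$ tends to zero at the origin. So for small $s$,

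$$|\ell(\Theta(s))-\ell(s)|=\big|\ell\big((\Theta-I)(s)-(\Theta-I)(r)\big)\big|\le\tfrac12\ell(s).$$

Thus $\ell(\Theta(s))\ge0$, as required.
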